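\documentclass[conference,a4paper]{IEEEtran}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsfonts,amssymb}

\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\Expt}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cS}{\mathcal{S}}

\begin{document}

\title{Staggered Polar Codes Are Robust up to the Mismatched Mutual Information}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider a polar encoder and a successive cancellation decoder that are both fixed in advance. The decoder is tuned to a channel $V$, while the true binary-input memoryless channel $W$ is unknown. We show that inserting fixed delays between two groups of stages of the polar transform makes the design robust. One such code of rate $R$ and length $N$, decoded with Ar{\i}kan's unchanged likelihood ratio rules in time $O(N\log N)$, has error probability at most $2^{-N^\beta}$ simultaneously for all pairs whose mismatched mutual information satisfies $I(W,V)\geq R+\varepsilon$. Here $\beta<1/2$ is arbitrary, and a length polynomial in $1/\varepsilon$ suffices. We assume a common exponential moment bound on wrongly signed log-likelihood ratios, which is automatic for a fixed $V$ with finitely many outputs, and we use a scrambler for asymmetric channels. In particular, a design for one binary symmetric or Gaussian channel works on all less noisy channels of the same family. On convex classes of symmetric discrete channels, with $V$ strictly positive, the condition $I(W,V)\geq I(V)$ is necessary and sufficient for robustness up to the capacity of $V$. The delays are chosen at random, and the main theorem is false without them.
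\end{abstract}

\begin{IEEEkeywords}
Mismatched decoding, compound channels, universal polar codes, gap to capacity.
\end{IEEEkeywords}

\section{Introduction}
Polar codes \cite{Arikan} reach the symmetric capacity $I(W)$ of a binary-input memoryless channel $W$ under successive cancellation (SC) decoding. Their error probability is at most $2^{-N^\beta}$ for any $\beta<1/2$ and large blocklength $N$ \cite{AT}, and the length needed is polynomial in the inverse gap to capacity \cite{GX,HAU}.

The channel enters the design twice. It determines the information set, and it determines the likelihood ratios from which the decoder starts. Ar{\i}kan asked how the codes behave when the channel differs from its model. Alsan \cite{Source} turned this into a mismatched decoding problem: fix both the code and the decoder for a channel $V$, and find conditions on the true channel $W$ under which all rates below $I(V)$ remain reliable.

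Each of the two dependences has been removed separately. When the decoder knows the channel, no single information set serves all channels of a given capacity \cite{HKU}, but the modified transforms of Hassani and Urbanke \cite{HU} and of \c{S}a\c{s}o\u{g}lu and Wang \cite{SW} do; see also \cite{ST}. When the decoder is tuned to $V$ and the information set may depend on $W$, Alsan \cite{AlsanITW,AlsanEnc,AlsanCap} showed that Fischer's mismatched mutual information $I(W,V)$ \cite{Fischer} is achievable. Alsan and Telatar \cite{AlsanTelatar} improved this to a nondecreasing sequence of rates $I_k(W,V)$. Modified decoders for compound channels are studied in \cite{AlsanTan}.

For the problem in which neither side knows $W$, \cite[Theorem 1]{Source} proposes sufficient conditions that involve only the probabilities of hard decisions. We show in Section~\ref{sec:discussions} that those conditions do not suffice, for any code.

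In this paper we remove both dependences at once. The decoding rules stay exactly as they are. We change only the wiring of the transform, by delaying its sub-blocks with respect to each other. Under a tail condition on the likelihood ratios, one code of rate $R$ then works for all pairs with $I(W,V)\geq R+\varepsilon$, and even for those with $I_k(W,V)\geq R+\varepsilon$. Thus the rates of \cite{AlsanITW,AlsanTelatar}, obtained there with codes tailored to the pair $(W,V)$, are reached by a code that depends on neither channel, at a length polynomial in $1/\varepsilon$ for each $k$.

The idea of staggering polar blocks is due to Hassani and Urbanke \cite{HU}. Their receiver uses its knowledge of the channel to erase the unreliable positions, and it fills them in with a Reed--Solomon code. Our receiver passes uncalibrated likelihood ratios straight into further polar stages. The difficulty is that some of these ratios are large and wrong, at positions that depend on $W$. We show that the correct log-likelihood ratios grow fast enough to overcome them, along a set of indices that can be chosen beforehand.

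Section~\ref{sec:prelim} defines the codes. Section~\ref{sec:results} states and proves the results, and Section~\ref{sec:discussions} discusses their scope. Three elementary proofs are left to the Appendix.

\section{Preliminaries}\label{sec:prelim}
We write $\log$ for the binary logarithm, $[l]_+=\max\{l,0\}$ and $[l]_-=\max\{-l,0\}$. The letters $C$ and $c$ denote positive constants that may change from line to line. They depend at most on the exponents $\beta$ and $\gamma$ below.

Let $W$ and $V$ be binary-input memoryless channels with a common output alphabet, on which $V(y|x)$ is a probability or a density. We call the pair \emph{symmetric} if both channels are symmetric under the same involution of the outputs. Let $X$ be a uniform bit, let $Y$ be the output of $W$, and put
\begin{equation}
\Lambda=\ln\frac{V(Y|X)}{V(Y|X\oplus1)},
\end{equation}
with $0/0=1$. This is the decoder's log-likelihood ratio (LLR), signed so that positive values favor the transmitted bit. Our tail condition, with a parameter $a\geq1$, is
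\begin{equation}\label{eq:tail}
\Expt\,e^{[\Lambda]_-/a}\leq2 .
\end{equation}
It forces $\Lambda>-\infty$. If $W=V$, it holds with $a=1$, because then $\Expt e^{-\Lambda}\leq1$. If $V$ has finitely many outputs, a single value of $a$ serves all $W$ for which $\Lambda>-\infty$.

\subsubsection*{The mismatched recursion}
Define $l\boxplus l'$ by
\[
\tanh\frac{l\boxplus l'}{2}=\tanh\frac l2\,\tanh\frac{l'}{2}.
\]
At a butterfly $(x_1,x_2)=(u_1\oplus u_2,u_2)$ with incoming LLRs $l,l'$, the SC decoder computes $l\boxplus l'$ for $u_1$, and then $(-1)^{\hat u_1}l+l'$ for $u_2$. If $\hat u_1$ is correct, the signed LLRs therefore combine by $\boxplus$ and by addition.

For $s\in\{-,+\}^n$, define a function $F_s$ of $2^n$ arguments by $F_\emptyset(l)=l$ and
\begin{align*}
F_{s-}(\mathbf l,\mathbf l')&=F_s(\mathbf l)\boxplus F_s(\mathbf l'),\\
F_{s+}(\mathbf l,\mathbf l')&=F_s(\mathbf l)+F_s(\mathbf l').
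\end{align*}
The SC decoder visits the indices $s$ in lexicographic order, with $-$ before $+$. When the earlier decisions are correct, its signed LLR at index $s$ is $F_s$ of the signed channel LLRs. We write $\Lambda^s$ for $F_s$ applied to independent copies of $\Lambda$, and $w(s)$ for the number of plus signs in $s$.

Put $h(l)=\log(1+e^{-l})$ and $\phi(l)=\sqrt{\tanh(|l|/2)}$, and let
\[
H(\Lambda)=\Expt\,h(\Lambda),\qquad D(\Lambda)=\Expt\,\phi(\Lambda).
\]
The mismatched mutual information and its refinements from \cite{AlsanTelatar} are
\begin{align}
I(W,V)&=1-H(\Lambda),\\
I_k(W,V)&=2^{-k}\sum_{s\in\{-,+\}^k}[1-H(\Lambda^s)]_+ .
\end{align}
Note that $I(V,V)=I(V)$. We will often use
\begin{equation}\label{eq:hneg}
[l]_-\leq h(l)\leq1+[l]_-\log e .
\end{equation}

The next proposition lists the properties of one butterfly that we need. The use of (a) and (b) in the mismatched setting is due to Alsan \cite{AlsanITW,AlsanEnc}. A proof is included in the Appendix.

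\begin{proposition}\label{prop:local}
Let $l,l'\in(-\infty,\infty]$.
\begin{enumerate}
\item[(a)] $h(l\boxplus l')+h(l+l')=h(l)+h(l')$.
\item[(b)] $\phi(l\boxplus l')=\phi(l)\phi(l')$, and
\[\phi(l+l')\leq\phi(l)+\phi(l')-\phi(l)\phi(l').\]
\item[(c)] $l\boxplus l'\geq\min\{l,l'\}-\ln2$, and
\[[l\boxplus l']_-\leq\max\{[l]_-,[l']_-\}.\]
\item[(d)] $e^{-\lambda(l\boxplus l')}\leq e^{-\lambda l}+e^{-\lambda l'}$ for $0<\lambda\leq1$.
\item[(e)] If $l,l'\geq0$ and $0<\nu\leq1/2$, then
\[e^{-\nu(l\boxplus l')}\leq e^{-\nu l}+e^{-\nu l'}-e^{-\nu(l+l')}.\]
\item[(f)] For every $s$ and all $l_j\in(-\infty,\infty]$,
\[F_s(l_1,l_2,\ldots)\geq F_s([l_1]_+,[l_2]_+,\ldots)-\sum_j[l_j]_- .\]
\end{enumerate}
\end{proposition}

By (a), $H(\Lambda^{S_1\cdots S_j})$ is a nonnegative martingale when $H(\Lambda)$ is finite and the signs $S_j$ are independent and uniform. Consequently $I(W,V)\leq I_0(W,V)\leq I_1(W,V)\leq\cdots$.

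\subsubsection*{Staggered polar codes}
Let $N_1=2^n$ and $N_2=2^{n'}$. Let
\[
\cS=\{s\in\{-,+\}^n: w(s)\leq0.55n\},
\]
and list its elements in decoding order as $s_0,\ldots,s_{m-1}$. By Hoeffding's inequality,
\begin{equation}\label{eq:m}
m\geq N_1(1-e^{-n/200}).
\end{equation}
A staggered polar code is specified by delays $d_1,\ldots,d_{N_2}$ in $\{0,\ldots,m-1\}$ and a set $\cA\subset\{-,+\}^{n'}$. It is built as follows.
\begin{enumerate}
\item A codeword has $N_2$ \emph{rows}. Each row consists of $N_1$ polar transforms of length $N_1$. The total length is $N=N_1^2N_2$.
\item In each of these transforms, the inputs outside $\cS$ are frozen to zero. The remaining inputs of a row, taken block after block, are numbered $0,\ldots,N_1m-1$.
\item For $0\leq t<(N_1-1)m$, \emph{column} $t$ consists of input number $t+d_j$ of row $j$, for $j=1,\ldots,N_2$. Inputs that lie in no column are frozen to zero.
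\item Each column is a codeword of the polar code of length $N_2$ with information set $\cA$.
\end{enumerate}
The rate is
\begin{equation}\label{eq:rate}
\Big(1-\frac1{N_1}\Big)\frac m{N_1}\,\frac{|\cA|}{N_2}.
\end{equation}
If all delays are zero, this is a collection of ordinary polar codes of length $N_1N_2$.

The decoder treats the columns in order. At column $t$, the SC recursion of row $j$ produces the LLR of input $t+d_j$. This is possible because every earlier input of that row is frozen or lies in an earlier column. The $N_2$ LLRs enter the SC decoder of the column code without modification, and the decoded column is returned to the rows. We call this the \emph{SC decoder for $V$} when the channel LLRs are computed from $V$. It uses only Ar{\i}kan's two rules, at most $N\log N$ times in total. Encoding also takes $O(N\log N)$ operations.

For a symmetric pair, the signed channel LLRs are independent copies of $\Lambda$, whatever the message. For other pairs we obtain the same property from a \emph{scrambler}: a uniformly random vector, known to the receiver, is added to the codeword. Let $Pe(W,V)$ be the block error probability, maximized over messages and averaged over the scrambler if there is one.

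The first wrong decision is made with a correct past and a nonpositive signed LLR. Hence
\begin{equation}\label{eq:union}
Pe(W,V)\leq\sum_t\sum_{\sigma\in\cA}\Prob\big[F_\sigma(\Gamma_{t+d_1},\ldots,\Gamma_{t+d_{N_2}})\leq0\big],
\end{equation}
where $\Gamma_i$ has the law of $\Lambda^{s_i}$. In such expressions the indices are read modulo $m$, and the $N_2$ arguments are independent even when two indices coincide.

\section{Results}\label{sec:results}
Our main result is the following.

\begin{theorem}\label{thm:main}
For every $\beta\in(0,1/2)$ there is a constant $\mu$ with the following property. Let $\varepsilon\in(0,1)$ and $a\geq1$, let $k\geq0$ be an integer, and let
\[
N\geq(2^{k+1}a/\varepsilon)^\mu
\]
be a power of two. Then there are nested staggered polar codes $\mathcal C_R$, $0<R\leq1-\varepsilon$, of length $N$ and with the same delays, such that $\mathcal C_R$ has rate at least $R$ and, under the SC decoder for $V$,
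\[
Pe(W,V)\leq2^{-N^\beta}
\]
for every pair $(W,V)$ that satisfies \eqref{eq:tail} and
\begin{equation}\label{eq:cond}
I_k(W,V)\geq R+\varepsilon .
\end{equation}
A scrambler is used if the pair is not symmetric. Independent uniform delays have this property with probability at least $1-2^{-N^\beta}$.
\end{theorem}

For $k=0$, condition \eqref{eq:cond} is the single-letter inequality $I(W,V)\geq R+\varepsilon$. The codes depend neither on $W$, nor on $V$, nor on the output alphabet.

The proof has three ingredients. The first says that the rows deliver very large and correct LLRs with probability almost $I(W,V)$.

\begin{theorem}\label{thm:rows}
Let $\Lambda$ be any random variable in $(-\infty,\infty]$ with $H(\Lambda)\leq1$. Let $n$ be a multiple of $100$, and let $S$ be uniform on $\{-,+\}^n$. Then, with absolute constants $C$ and $c$,
\[
\Prob\big[\Lambda^S\geq2^{0.46n}\big]\geq1-H(\Lambda)-C2^{-cn}.
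\]
\end{theorem}

The second bounds the wrong LLRs. From now on,
\[
\lambda=2^{-0.6n},\qquad\nu=2^{-0.39n}.
\]

\begin{lemma}\label{lem:neg}
If \eqref{eq:tail} holds with $a\leq2^{0.01n}$ and $n\geq C$, then
\[
\frac1m\sum_{s\in\cS}\Expt\,e^{2\lambda[\Lambda^s]_-}\leq1+2^{-0.58n}.
\]
\end{lemma}

Lemma~\ref{lem:neg} is proved in the Appendix. The third ingredient says that the columns can treat such LLRs as the outputs of an erasure channel. Call a list $\Gamma_0,\ldots,\Gamma_{m-1}$ of random variables in $(-\infty,\infty]$ \emph{$p$-admissible} if
\begin{align}
\frac1m\sum_i\Expt\,e^{-\nu[\Gamma_i]_+}&\leq p-2^{-n},\label{eq:adm1}\\
\frac1m\sum_i\Expt\,e^{2\lambda[\Gamma_i]_-}&\leq1+2^{-0.58n}.\label{eq:adm2}
\end{align}

\begin{theorem}\label{thm:columns}
Let $\gamma\in(0,1/2)$, let $n$ be a positive multiple of $1000$, let $n'\geq2n$, and put $\Delta=2^{\gamma(n'-n/2)}$. There are sets $\cA(p)\subset\{-,+\}^{n'}$, shrinking as $p\in[0,1]$ grows, with
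\begin{equation}\label{eq:size}
|\cA(p)|\geq N_2(1-p-C2^{-cn}),
\end{equation}
for which the following holds. For independent uniform delays, except with probability $2^{5nN_1}N_2\,2^{-\Delta/2}$, we have
\[
\Prob\big[F_\sigma(\Gamma_{t+d_1},\ldots,\Gamma_{t+d_{N_2}})\leq0\big]\leq2^{-\Delta/2}
\]
simultaneously for all $p$, all $p$-admissible lists, all $t$, and all $\sigma\in\cA(p)$.
\end{theorem}

We first deduce Theorem~\ref{thm:main}. Theorems~\ref{thm:rows} and~\ref{thm:columns} are then proved in separate subsections.

\begin{IEEEproof}[Proof of Theorem~\ref{thm:main}]
Put $\gamma=(\beta+1/2)/2$. Let $n$ be the least multiple of $1000$ with $n\geq C_1\log(2^{k+1}a/\varepsilon)$. We take $C_1$, depending only on $\beta$, so large that $k\leq n/10$, that Lemma~\ref{lem:neg} applies, and that each term $C2^{-cn}$ below is at most $\varepsilon/2$. Define $n'$ by $N=2^{2n+n'}$, so that $\Delta=(N2^{-2.5n})^\gamma$. By taking $\mu$ large we make $\log N$ exceed any prescribed multiple of $n$. Since $\gamma>\beta$, we may thus assume $n'\geq2n$ and
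\begin{equation}\label{eq:Delta}
\Delta/2\geq N^\beta+\log N+5nN_1 .
\end{equation}

Let $\mathcal C_R$ use the set $\cA(p)$ with $p=1-R-\varepsilon/2$. These codes are nested. By \eqref{eq:m}, \eqref{eq:rate} and \eqref{eq:size}, the rate of $\mathcal C_R$ is at least $1-p-C2^{-cn}\geq R$. By \eqref{eq:Delta}, random delays satisfy the conclusion of Theorem~\ref{thm:columns} with probability at least $1-2^{-N^\beta}$. Fix such delays.

Let $(W,V)$ satisfy \eqref{eq:tail} and \eqref{eq:cond}. For each prefix $s$ of length $n/10$ with $H(\Lambda^s)\leq1$, apply Theorem~\ref{thm:rows} to $\Lambda^s$ and the remaining $0.9n$ levels. Since $0.46\cdot0.9>0.4$, averaging over the prefixes gives
\[
\Prob\big[\Lambda^S\geq2^{0.4n}\big]\geq I_{n/10}(W,V)-C2^{-cn}.
\]
Here $I_{n/10}(W,V)\geq R+\varepsilon$. Conditioning on $S\in\cS$ lowers the left side by at most $e^{-n/200}$. Moreover, $\nu2^{0.4n}=2^{0.01n}$. Therefore
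\[
2^{-n}+\frac1m\sum_{s\in\cS}\Expt\,e^{-\nu[\Lambda^s]_+}\leq1-R-\varepsilon+C2^{-cn}\leq p .
\]
Together with Lemma~\ref{lem:neg}, this shows that the list $\Gamma_i=\Lambda^{s_i}$ is $p$-admissible. The sum in \eqref{eq:union} has at most $N$ terms, so $Pe(W,V)\leq N2^{-\Delta/2}\leq2^{-N^\beta}$.
\end{IEEEproof}

\subsection{Proof of Theorem~\ref{thm:rows}}
Under mismatch, a rare and very negative LLR can survive many plus transformations, so an exponential moment is a poor measure of progress. We use instead the \emph{strength}
\[
\theta(\Lambda)=\sup\big\{\theta\geq1:\Prob[\Lambda<\theta]\leq\theta^{-1/2}\big\}\in[1,\infty].
\]
By monotonicity and left continuity, the inequality in this definition holds for every finite $\theta\in[1,\theta(\Lambda)]$. Put $r=100$ and $\theta_0=2^{5r}$. For $s\in\{-,+\}^r$, let
\[
g(s)=\begin{cases}w(s)-2,&\text{if }w(s)\geq2,\\-2r,&\text{otherwise.}\end{cases}
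\]
The next two propositions treat large and small strength, respectively.

\begin{proposition}\label{prop:growth}
If $H(\Lambda)\leq1$ and $\theta(\Lambda)\geq\theta_0$, then $\theta(\Lambda^s)\geq2^{g(s)}\theta(\Lambda)$ for all $s\in\{-,+\}^r$.
\end{proposition}

\begin{IEEEproof}
Let $w=w(s)$, and take a finite $\theta\in[\theta_0,\theta(\Lambda)]$. Define $G_s$ like $F_s$, with the minimum in place of $\boxplus$. Then $G_s$ is a minimum of sums of $2^w$ distinct arguments. By Proposition~\ref{prop:local}(c) and induction, $F_s\geq G_s-2^r$. Also, \eqref{eq:hneg} and Markov's inequality give
\begin{equation}\label{eq:markov}
\Prob[\Lambda<-\theta]\leq1/\theta .
\end{equation}

Suppose $w\geq2$. If at most one argument is below $\theta$ and none is below $-\theta$, then
\[
F_s\geq(2^w-2)\theta-2^r\geq2^{w-2}\theta .
\]
This condition fails with probability at most
\[
\binom{2^r}{2}\frac1\theta+\frac{2^r}\theta\leq\frac{4^r}\theta\leq(2^r\theta)^{-1/2}\leq(2^{w-2}\theta)^{-1/2},
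\]
where we used $\theta\geq2^{5r}$. Hence $\theta(\Lambda^s)\geq2^{w-2}\theta$.

Suppose $w\leq1$. Except with probability $2^r\theta^{-1/2}=(4^{-r}\theta)^{-1/2}$, all arguments are at least $\theta$, and then $F_s\geq\theta-2^r\geq4^{-r}\theta$. Hence $\theta(\Lambda^s)\geq4^{-r}\theta$.
\end{IEEEproof}

\begin{proposition}\label{prop:weak}
There is an absolute constant $\eta\in(0,1)$ such that $H(\Lambda)\leq1$ and $\theta(\Lambda)<\theta_0$ imply $D(\Lambda)\leq1-\eta$.
\end{proposition}

\begin{IEEEproof}
We have $\Prob[\Lambda<\theta_0]>\theta_0^{-1/2}$. By \eqref{eq:markov}, which uses only $H(\Lambda)\leq1$, it follows that $\Prob[|\Lambda|\leq\theta_0]\geq\theta_0^{-1/2}/2$. Take $\eta=(1-\phi(\theta_0))\theta_0^{-1/2}/2$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:rows}]
Let $H_j$, $D_j$ and $\Theta_j$ be the values of $H$, $D$ and $\theta$ for $\Lambda^{S_1\cdots S_j}$. They are functions of the signs alone. Put
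\[
\kappa=\tfrac12\big(\sqrt{1-\eta}+\sqrt{1+\eta}\big)<1,\qquad\delta=\kappa^{n/10^4}.
\]
By enlarging $C$, we may assume $\delta\leq1/2$.

We first discard the paths on which $H_j$ ever comes close to $1$. Let $E$ be the event that $H_j<1-\delta$ for all $0\leq j\leq n$. The maximal inequality for nonnegative martingales gives
\begin{equation}\label{eq:E}
\Prob[E]\geq1-\frac{H(\Lambda)}{1-\delta}\geq1-H(\Lambda)-2\delta .
\end{equation}

Next we show that the remaining paths seldom have small strength. By Proposition~\ref{prop:local}(b), a minus step maps $D_j$ to $D_j^2$, and a plus step maps it to at most $2D_j-D_j^2$. Hence
\[
\Expt\Big[\sqrt{D_{j+1}}\,\Big|\,S_1,\ldots,S_j\Big]\leq\sqrt{D_j}\;\frac{\sqrt{D_j}+\sqrt{2-D_j}}2 .
\]
The last factor is at most $1$, and it is at most $\kappa$ when $D_j\leq1-\eta$. Let $K_j$ be the number of times $0\leq i<j$ with $D_i\leq1-\eta$. Then $\kappa^{-K_j}\sqrt{D_j}$ is a supermartingale with mean at most $1$. Since
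\[
1-h(l)=\log\big(1+\tanh(l/2)\big)\leq2\phi(l),
\]
we have $D_n\geq\delta/2$ on $E$. Markov's inequality now gives
\begin{equation}\label{eq:K}
\Prob\big[E,\ K_n\geq n/10^4\big]\leq\delta\sqrt{2/\delta}=\sqrt{2\delta}.
\end{equation}

Finally we add up the growth. Cut $S$ into $n/r$ words of length $r$, and let $g_1,\ldots,g_{n/r}$ be the values of $g$ on these words. They are independent and bounded, with mean at least
\[
r/2-2-2r(r+1)2^{-r}>47.5 .
\]
By Hoeffding's inequality,
\begin{equation}\label{eq:g}
\Prob\Big[\sum_ig_i<0.47n\Big]\leq2^{-cn}.
\end{equation}
Put $\xi_i=[\log(\Theta_{ri}/\theta_0)]_+$, and suppose that $E$ occurs. If $\Theta_{ri}\geq\theta_0$, Proposition~\ref{prop:growth} gives $\xi_{i+1}\geq\xi_i+g_{i+1}$. Otherwise $\xi_i=0$, so $\xi_{i+1}\geq\xi_i+g_{i+1}-r$, because $g\leq r$. By Proposition~\ref{prop:weak}, the second case occurs at most $K_n$ times. Thus
\[
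\xi_{n/r}\geq\sum_ig_i-rK_n\quad\text{on }E.
\]
By \eqref{eq:E}, \eqref{eq:K} and \eqref{eq:g}, we have $\xi_{n/r}\geq0.46n$, and so $\Theta_n\geq2^{0.46n}$, with probability at least $1-H(\Lambda)-C2^{-cn}$. For each such sign sequence $s$, the definition of strength gives $\Prob[\Lambda^s<2^{0.46n}]\leq2^{-0.23n}$. The theorem follows.
\end{IEEEproof}

\subsection{Proof of Theorem~\ref{thm:columns}}
Conditions \eqref{eq:adm1} and \eqref{eq:adm2} control the correct LLRs at scale $1/\nu$, and the wrong ones only at the larger scale $1/\lambda$. We use the first $n/2$ levels of the column code to lift the correct LLRs beyond $1/\lambda$. These levels combine so few rows that the wrong LLRs cost only a constant factor.

We need the following quantitative form of the argument of \cite{AT}. Its proof is in the Appendix.

\begin{proposition}\label{prop:fast}
Let $\gamma\in(0,1/2)$, $b\geq1$ and $0\leq y_0\leq2^{-b}$. Apply $\ell\geq b$ independent uniform steps, where a plus maps $y$ to $y^2$ and a minus maps $y$ to $2y$. Then $y_\ell\leq2^{-2^{\gamma\ell}}$ with probability at least $1-C2^{-cb}$.
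\end{proposition}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:columns}]
Put $K=2^{n/2}$ and $\omega=\lambda/\nu=2^{-0.21n}$. Write $\sigma=\rho\tau$, where $\rho$ has length $n/2$. Define $B_\rho(z_1,\ldots,z_K)$ like $F_\rho$, using $z+z'-zz'$ for a minus and $zz'$ for a plus. Define $Q_\tau$ in the same way, using $y+y'$ and $yy'$. Both polynomials are multilinear. The first is nondecreasing on $[0,1]^K$, and the second is nondecreasing on nonnegative arguments. Let $Z_\rho(p)=B_\rho(p,\ldots,p)$, the usual erasure probability at index $\rho$.

\emph{1) The information sets.} Define
\[
y_\sigma(p)=Q_\tau\big(2Z_\rho(p)^\omega,\ldots,2Z_\rho(p)^\omega\big)
\]
and $\cA(p)=\{\sigma:y_\sigma(p)\leq2^{-\Delta}\}$. These sets shrink as $p$ grows.

To prove \eqref{eq:size}, let $\sigma$ be uniform, and let $Z$ be the erasure probability after $n/20$ levels. It has mean $p$. From the value $z$, one level multiplies the mean of $\sqrt{z(1-z)}$ by
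\[
\frac{\sqrt{z(1+z)}+\sqrt{(1-z)(2-z)}}2\leq\frac{\sqrt3}2\leq2^{-0.2},
\]
by the Cauchy--Schwarz inequality. Taking $b=0.01n$, we get
\begin{align*}
\Prob[Z>2^{-b}]&\leq\Expt Z+2^{b/2}\,\Expt\sqrt{Z(1-Z)}\\
&\leq p+2^{-0.005n}.
\end{align*}
Apply Proposition~\ref{prop:fast}, with exponent $0.49$, to the next $0.45n$ levels. It shows that $Z_\rho(p)\leq2^{-2^{0.22n}}$ with probability at least $1-p-C2^{-cn}$. For such $\rho$,
\[
2Z_\rho(p)^\omega\leq2^{1-2^{0.01n}}\leq2^{-n}.
\]
A second application, with exponent $\gamma$ and $b=n$, to the $n'-n/2$ levels of $\tau$ gives \eqref{eq:size}.

\emph{2) A bound with finitely many parameters.} Let $X_1,\ldots,X_{N_2}$ be independent random variables in $(-\infty,\infty]$, and put
\[
z_j=\Expt\,e^{-\nu[X_j]_+},\qquad v_j=\Expt\,e^{2\lambda[X_j]_-}.
\]
Write $F^\circ=F_\rho([X_1]_+,\ldots,[X_K]_+)$. Proposition~\ref{prop:local}(e) and independence give $\Expt e^{-\nu F^\circ}\leq B_\rho(z_1,\ldots,z_K)$. By Proposition~\ref{prop:local}(f), the Cauchy--Schwarz inequality, and Jensen's inequality with $2\omega\leq1$,
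\begin{align}
\Expt\,e^{-\lambda F_\rho(X_1,\ldots,X_K)}
&\leq\big(\Expt\,e^{-2\lambda F^\circ}\big)^{1/2}\prod_{j=1}^Kv_j^{1/2}\nonumber\\
&\leq B_\rho(z_1,\ldots,z_K)^\omega\prod_{j=1}^Kv_j^{1/2}.\label{eq:group}
\end{align}
The same bound holds for each of the $N_2/K$ consecutive groups of $K$ arguments. Let $\Phi_\sigma$ be $Q_\tau$ evaluated at these $N_2/K$ bounds. Proposition~\ref{prop:local}(d) and independence yield
\begin{equation}\label{eq:Phi}
\Prob[F_\sigma(X_1,\ldots,X_{N_2})\leq0]\leq\Expt\,e^{-\lambda F_\sigma}\leq\Phi_\sigma .
\end{equation}
The quantity $\Phi_\sigma$ is a nondecreasing function of the pairs $(z_j,v_j)$, and it depends on nothing else about the $X_j$.

\emph{3) Averaging over the delays.} Call a list of pairs $(\hat z_i,\hat v_i)$, $0\leq i<m$, a \emph{profile} if all entries are multiples of $2^{-n}$, if $0\leq\hat z_i\leq1\leq\hat v_i$, and if the average $\bar v$ of the $\hat v_i$ is at most $1+1/K$. Let $\bar z$ be the average of the $\hat z_i$. Since $\hat v_i\leq2m$, there are at most $2^{4nm}$ profiles.

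Fix a profile and a value of $t$. Let $\Phi_{\sigma,t}$ be $\Phi_\sigma$ evaluated at the pairs $(\hat z_{t+d_j},\hat v_{t+d_j})$. The indices $t+d_j$ are independent and uniform modulo $m$. By the Cauchy--Schwarz and Jensen inequalities and multilinearity, the mean over the delays of the right side of \eqref{eq:group} is at most
\[
Z_\rho(\bar z)^\omega\,\bar v^{K/2}\leq2Z_\rho(\bar z)^\omega .
\]
Different groups are independent, so $\Expt\,\Phi_{\sigma,t}\leq y_\sigma(\bar z)$. For $\sigma\in\cA(\bar z)$, Markov's inequality shows that $\Phi_{\sigma,t}>2^{-\Delta/2}$ has probability at most $2^{-\Delta/2}$. Take the union over all profiles, the $m$ residues of $t$, and all such $\sigma$. Except with probability $2^{5nN_1}N_2\,2^{-\Delta/2}$, all these quantities are at most $2^{-\Delta/2}$.

Now let a $p$-admissible list be given. Round the numbers $\Expt e^{-\nu[\Gamma_i]_+}$ and $\Expt e^{2\lambda[\Gamma_i]_-}$ up to multiples of $2^{-n}$. By \eqref{eq:adm1} and \eqref{eq:adm2}, the result is a profile with $\bar z\leq p$, so $\cA(p)\subset\cA(\bar z)$. The claim follows from \eqref{eq:Phi} and the monotonicity of $\Phi_\sigma$.
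\end{IEEEproof}

\subsection{Consequences for Robust Design}
We return to the question of \cite{Source}. Write $\Lambda_W$ and $\Lambda_V$ for the signed LLR of $V$ when the true channel is $W$ and $V$, respectively.

\begin{corollary}\label{cor:order}
Take the code $\mathcal C_R$ of Theorem~\ref{thm:main} with $k=0$ and $a=1$, at any power of two $N\geq(2/\varepsilon)^\mu$. It satisfies $Pe(W,V)\leq2^{-N^\beta}$ for every symmetric pair such that $I(V)\geq R+\varepsilon$ and
\begin{equation}\label{eq:order}
\Expt f(\Lambda_W)\leq\Expt f(\Lambda_V)
\end{equation}
for all nonnegative, nonincreasing, convex $f$. Condition \eqref{eq:order} holds in each of the following cases.
\begin{enumerate}
\item[(a)] $\Prob[\Lambda_W\leq l]\leq\Prob[\Lambda_V\leq l]$ for all $l$. This includes $W=V$.
\item[(b)] $W$ and $V$ are binary symmetric channels (BSCs) with crossover probabilities $q_W\leq q_V<1/2$.
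\item[(c)] $V$ has output $(-1)^x+\sigma_V\xi$ and $W$ has output $A(-1)^x+\sigma_W\xi$, where $\xi$ is standard Gaussian, $A\geq1$ and $\sigma_W\leq\sigma_V$.
\end{enumerate}
\end{corollary}

\begin{IEEEproof}
The functions $h(l)$ and $e^{[l]_-}$ are nonnegative, nonincreasing and convex. Hence \eqref{eq:order} gives $I(W,V)\geq I(V)$, and it gives \eqref{eq:tail} with $a=1$. Case (a) is stochastic dominance, and (b) is a special case of (a). In case (c), $\Lambda_V$ is distributed as $\Lambda_W$ minus a nonnegative constant plus an independent centered Gaussian, so Jensen's inequality applies.
\end{IEEEproof}

On convex classes the single-letter condition cannot be weakened, and the fixed decoder loses nothing. The role of this condition for additive decoders is known from \cite{CN,AZ}, and it is used in \cite{AlsanEnc} with an information set that depends on $W$.

\begin{corollary}\label{cor:iff}
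Let $\mathcal W$ be a convex set of channels with a finite output alphabet, all symmetric under the same involution. Let $V\in\mathcal W$ have strictly positive transition probabilities. The following are equivalent.
\begin{enumerate}
\item[(i)] $I(W,V)\geq I(V)$ for all $W\in\mathcal W$.
\item[(ii)] For each $R<I(V)$, some sequence of staggered polar codes of rate at least $R$, with the SC decoder for $V$, satisfies $\sup_{W\in\mathcal W}Pe(W,V)\to0$.
\item[(iii)] Every $W\in\mathcal W$ has capacity at least $I(V)$.
\end{enumerate}
\end{corollary}

\begin{IEEEproof}
Theorem~\ref{thm:main} shows that (i) implies (ii), and the converse to the coding theorem shows that (ii) implies (iii). Assume (iii), and put $W_\alpha=(1-\alpha)V+\alpha W$. The difference $I(W_\alpha)-I(W_\alpha,V)$ equals the average over $x$ of the divergence of $W_\alpha(\cdot|x)$ from $V(\cdot|x)$, minus the divergence between the two output distributions. Since $V$ is positive, it is at most $O(\alpha^2)$. As $I(\cdot,V)$ is affine,
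\[
I(V)\leq I(W_\alpha)\leq I(V)+\alpha\big(I(W,V)-I(V)\big)+O(\alpha^2).
\]
Letting $\alpha\downarrow0$ gives (i).
\end{IEEEproof}

Finally, the parameters of Theorem~\ref{thm:main} can be allowed to grow with the length.

\begin{corollary}\label{cor:seq}
Let $R\in(0,1)$ and $\beta\in(0,1/2)$. There is one sequence of staggered polar codes of rate at least $R$ with the following property. For every pair that satisfies \eqref{eq:tail} for some finite $a$ and has $\sup_kI_k(W,V)>R$, we have $Pe(W,V)\leq2^{-N^\beta}$ for all large $N$. A scrambler is used if the pair is not symmetric.
\end{corollary}

\begin{IEEEproof}
For large $N$, apply Theorem~\ref{thm:main} with $k=\lfloor(\log N)/(4\mu)\rfloor$, $a=2^k$ and $\varepsilon=2^{-k}$. Each pair in question eventually satisfies its hypotheses.
\end{IEEEproof}

\section{Discussions}\label{sec:discussions}
Theorem~\ref{thm:main} gives a simple rule for errors in a channel model. Suppose that $V$ has finitely many outputs and that $|\log(V(y|0)/V(y|1))|\leq A$ for all $y$. Then $h(\Lambda)$ ranges over an interval of length at most $A$. If $W(\cdot|x)$ is within total variation distance $\delta$ of $V(\cdot|x)$ for both inputs, it follows that $I(W,V)\geq I(V)-A\delta$. A rate back-off linear in $\delta$ therefore protects against the whole neighborhood.

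The conditions of \cite[Theorem 1]{Source} compare the laws of $\Lambda_W$ and $\Lambda_V$ only at the threshold $0$, whereas Corollary~\ref{cor:order}(a) compares them at every threshold. The single threshold is not enough. On the outputs $(2,1,-1,-2)$, with the symmetry $y\mapsto-y$, take
\begin{align*}
V(\cdot|0)&=(0.49,\ 0.26,\ 0.24,\ 0.01),\\
W(\cdot|0)&=(3/8,\ 3/8,\ 1/8,\ 1/8).
\end{align*}
Under both channels the LLR of $V$ is never zero and has the wrong sign with probability $1/4$. Hence all three conditions of that theorem hold. Its conclusion would make every rate below $I(V)>0.42$ achievable over $W$, although $I(W)<0.19$. The step that fails there treats a conditional error probability as a function of the sign of an LLR. After a plus transformation, it also depends on the magnitude.

The delays cannot be dropped from Theorem~\ref{thm:main}, even for one fixed $V$. Let $V$ use, with equal probabilities and disjoint output alphabets, an erasure channel and a BSC, each of capacity $1/2$. If $W$ is either component, then the decoder for $V$ is matched to $W$, and $I(W,V)=I(V)=1/2$. By \cite{HKU}, the rates at which one ordinary polar code is reliable on both components under SC decoding are bounded away from $1/2$.

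Corollary~\ref{cor:order}(b) shows that a single code with a single SC decoder achieves the compound capacity of the BSCs with crossover probability at most $q_V$. This is the conclusion sought in \cite{Source}, but we prove it for staggered codes only. We do not decide whether Ar{\i}kan's original wiring has the same property on BSCs or on Gaussian channels. We also do not give the delays explicitly, and the exponent $\mu$ that comes out of the proof is far too large to guide a practical design.

\section{Appendix}
We prove Proposition~\ref{prop:local}, Lemma~\ref{lem:neg} and Proposition~\ref{prop:fast}.

\begin{IEEEproof}[Proof of Proposition~\ref{prop:local}]
With $x=e^{-l}$ and $x'=e^{-l'}$, we have
\[
e^{-(l\boxplus l')}=\frac{x+x'}{1+xx'}\leq x+x'.
\]
The equality gives (a). The inequality gives the first part of (c), and it gives (d) because $(x+x')^\lambda\leq x^\lambda+x'^\lambda$. The value $l\boxplus l'$ is negative only if one argument is negative, and its magnitude is at most that of either argument. This proves the second part of (c).

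For $u,v\in[0,1]$, put $P=uv$ and $U=u+v-uv$. Then
\[
U^2(1+P^2)-(u^2+v^2)=P(1-U)\big(2-P(1+U)\big)\geq0,
\]
so
\begin{equation}\label{eq:uv}
\sqrt{\frac{u^2+v^2}{1+u^2v^2}}\leq u+v-uv .
\end{equation}
The first part of (b) is the definition of $\boxplus$. For the second, use $\phi(l+l')\leq\phi(|l|+|l'|)$ and apply \eqref{eq:uv} with $u=\phi(l)$ and $v=\phi(l')$.

For (e), take $u=e^{-l/2}$ and $v=e^{-l'/2}$. By \eqref{eq:uv}, $e^{-\nu(l\boxplus l')}\leq U^{2\nu}$. Both $u$ and $v$ lie in $[P,U]$, and $P+U=u+v$. Concavity therefore gives $U^{2\nu}+P^{2\nu}\leq u^{2\nu}+v^{2\nu}$.

For (f), put $t=\tanh(l/2)$ and $t'=\tanh(l'/2)$. The derivative of $l\boxplus l'$ in a finite argument $l$ is $t'(1-t^2)/(1-t^2t'^2)$, which has magnitude at most $1$. Hence changing one finite argument of $F_s$ by a finite amount either leaves $F_s$ infinite or changes it by at most that amount. Raise the negative arguments to zero one at a time.
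\end{IEEEproof}

\begin{IEEEproof}[Proof of Lemma~\ref{lem:neg}]
Consider the quantity
\[
\Expt\exp\Big(\frac{[\Lambda^s]_-}{a2^{w(s)}}\Big).
\]
It is at most $2$ for the empty word. A plus step does not increase it, because $[l+l']_-\leq[l]_-+[l']_-$ and the exponential is convex. A minus step at most doubles it, by Proposition~\ref{prop:local}(c). With $M=a2^{0.55n}$, we get
\[
\Expt\,e^{[\Lambda^s]_-/M}\leq2^{n+1}\quad\text{for all }s\in\cS .
\]
Put $T=1/(2\lambda M)\geq2^{0.04n-1}$, which is at least $1$ for large $n$. Treating $u\leq1$ and $u>1$ separately, we find
\[
e^u\leq1+2u+e^{1-T}e^{Tu}\quad\text{for all }u\geq0 .
\]
With $u=2\lambda[\Lambda^s]_-$, this gives
\[
\Expt\,e^{2\lambda[\Lambda^s]_-}\leq1+4\lambda\,\Expt[\Lambda^s]_-+2^{n+1}e^{1-T}.
\]
By \eqref{eq:tail} and Jensen's inequality, $\Expt[\Lambda]_-\leq a\ln2$. So $H(\Lambda)\leq1+a\leq2a$ by \eqref{eq:hneg}. The martingale property, \eqref{eq:hneg} and \eqref{eq:m} then give, for large $n$,
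\[
\frac1m\sum_{s\in\cS}\Expt[\Lambda^s]_-\leq\frac{N_1}m\,H(\Lambda)\leq4a .
\]
The average in the lemma is therefore at most
\[
1+16\cdot2^{-0.59n}+2^{n+1}e^{1-T},
\]
which is at most $1+2^{-0.58n}$ for large $n$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Proposition~\ref{prop:fast}]
Let $w_j$ be the number of plus steps among the first $j$. A plus doubles $-\log y$ and a minus lowers it by $1$. Hence
\[
-\log y_\ell\geq2^{w_\ell}\Big(b-\sum_{j=0}^{\ell-1}2^{-w_j}\Big).
\]
By Hoeffding's inequality and a union bound, with probability at least $1-C2^{-cb}$ we have $w_j\geq\gamma j$ for all $j\geq b/2$. On this event the sum is at most $b/2+1+(1-2^{-\gamma})^{-1}$. For $b$ larger than a constant this is at most $b-1$, and then $-\log y_\ell\geq2^{w_\ell}\geq2^{\gamma\ell}$. Smaller values of $b$ are covered by enlarging $C$.
\end{IEEEproof}

\end{document}
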